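# COMPUTING WASSERSTEIN DISTANCES TO STATISTICAL PRECISION IN ALMOST-LINEAR TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how precisely the $p$-Wasserstein cost between two $n$-point distributions in the unit hypercube can be computed in almost-linear time. Fix the dimension $d$, an exponent $p\ge1$ and any $\alpha>0$, and let $q=\min\{p,2\}$. We give a deterministic algorithm that finds a transport plan with additive error $\varepsilon$ in $\tilde O((n+n^{2/3}\varepsilon^{-d/(3q)})^{1+\alpha})$ time. This is almost linear down to $\varepsilon=n^{-q/d}$, which for $d\ge5$ is the sampling error. The cost between two arbitrary distributions on the hypercube can therefore be estimated at the minimax rate, up to logarithmic factors, in time almost linear in the number of samples. The same method gives a $(1+\varepsilon)$-relative approximation of the 1-Wasserstein distance in $\tilde O((n\varepsilon^{-(d+1)/8})^{1+\alpha})$ time, whereas Euclidean Steiner spanners can require $\Omega(n\varepsilon^{-(d-1)/2})$ edges.

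## 1 INTRODUCTION

Let $\mu$ and $\nu$ be probability distributions on $[0,1]^d$, and suppose that moving a unit of mass from $a$ to $b$ costs $\|a-b\|^p$. The smallest total cost $W(\mu,\nu)$ of turning $\mu$ into $\nu$ is the $p$th power of the $p$-Wasserstein distance. For $p=1$ it is the Earth Mover's distance. In statistics and machine learning, $\mu$ and $\nu$ are usually known through $n$ samples. Sampling perturbs $W$ by an amount that is polynomially small in $n$, and an algorithm with a larger error wastes part of the data.

Fast algorithms do not reach this precision. Their running times are nearly linear for constant $\varepsilon$, but grow by a polynomial factor when $\varepsilon$ is polynomially small. Anonymous (n.d.), the starting point of this work, improves the precision of an additive algorithm by calling it at every cell of a grid hierarchy. That helps when $W$ is small, but the cost of the additive algorithm is inherited.

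In this paper, we reach the sampling error in almost-linear time, with no assumption on the positions of the points. We boost in the opposite direction: a sequence of crude *relative* approximations of the dual slacks produces a very precise *additive* approximation of the cost.

### 1.1 Problem Definition

The input consists of distributions $\mu$ and $\nu$ with supports $A,B\subset[0,1]^d$, each of size at most $n$. All masses $\mu_a,\nu_b$ are integer multiples of $1/M$. Put $c(a,b)=\|a-b\|^p$. A *transport plan* is a function $\sigma:A\times B\to\mathbb R_{\ge0}$ with marginals $\mu$ and $\nu$. Its cost is $w(\sigma)=\sum\sigma(a,b)c(a,b)$, and $W$ is the minimum cost. A plan is *$\varepsilon$-close* if $w(\sigma)\le W+\varepsilon$, and *$(1+\varepsilon)$-approximate* if $w(\sigma)\le(1+\varepsilon)W$. The *spread* $\Delta$ is the ratio of the largest to the smallest nonzero distance in $A\cup B$.

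Throughout, $d\ge2$ and $p\ge1$ are constants, and
$$q=\min\{p,2\},\qquad k=\begin{cases}d&\text{if }p>1,\\ d+1&\text{if }p=1.\end{cases}$$
We work on a real RAM with floors and fixed real powers. The notation $\tilde O$ hides factors polylogarithmic in $M$ and, for relative approximations, in $\Delta$.

### 1.2 Related Work

**Relative Approximations:** For $p=1$, several algorithms compute a $(1+\varepsilon)$-approximate plan in $n\varepsilon^{-O(d)}\operatorname{polylog}n$ time (Fox & Lu (2023); Agarwal et al. (2024)). The exponent of $1/\varepsilon$ in the first is $d+2$. For any $p$, one can run an almost-linear minimum-cost flow algorithm (Chen et al. (2022); van den Brand et al. (2023)) on a well-separated pair decomposition (Callahan & Kosaraju (1995)), which gives exponent $d$. For $p=1$, the Steiner spanners of Le & Solomon (2019) reduce the graph to about $n\varepsilon^{-(d-1)/2}$ edges. No Euclidean Steiner spanner does better in the worst case (Bhore & Tóth (2022)).

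**Additive Approximations:** General-purpose methods take about $n^2\operatorname{poly}(1/\varepsilon)$ time (Cuturi (2013); Lahn et al. (2019)). Rounding the points to a grid of side $\varepsilon$ leaves $\varepsilon^{-d}$ of them. For $p=1$, a Steiner spanner on these has about $\varepsilon^{-(3d-1)/2}$ edges. For $p=2$, Jacobs & Phillips (2026) combine rounding with the network of Auricchio et al. (2018) and spend $\varepsilon^{-(d+1)-o(1)}$ time on the rounded instance. Maggioni (2026) shows that cells of radius $\sqrt\varepsilon$ suffice when the slacks satisfy a quadratic growth condition.

**Estimation from Samples:** Let $\mu_n,\nu_n$ be the empirical distributions of $n$ samples. For $d\ge5$, Manole & Niles-Weed (2024, Corollary 3) prove that
$$\mathbb E\,|W(\mu_n,\nu_n)-W(\mu,\nu)|=O(n^{-q/d})\tag{1}$$
for all $\mu,\nu$ on the hypercube. They also show that no estimator improves on this rate by more than logarithmic factors. For $p=2$ the upper bound is due to Chizat et al. (2020), who also obtain $O(n^{-1/2}\log n)$ for $d\le4$.

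Chizat et al. (2020) and Jacobs & Phillips (2026) study the total time needed to estimate $W(\mu,\nu)$ within $\varepsilon$ for $p=2$. In the latter work the exponent of $1/\varepsilon$ is $d+1$ in general. It is $\max\{2,(d+1)/(1+\beta)\}$ for $\beta$-Hölder densities, $\beta<1$, that are bounded above and below.

### 1.3 Our Results

**Theorem 1.1.** *For every constant $\alpha>0$, there is a deterministic algorithm that, given $\mu$, $\nu$ and $\varepsilon\in(0,1)$, computes an $\varepsilon$-close transport plan in time*
$$\tilde O\Big(\big(n+n^{2/3}\varepsilon^{-d/(3q)}\big)^{1+\alpha}\Big).$$
*In particular, the time is $\tilde O(n^{1+\alpha})$ whenever $\varepsilon\ge n^{-q/d}$.*

Taking $M=n$ and $\varepsilon=n^{-q/d}$, and using (1), gives the following.

**Corollary 1.2.** *Let $d\ge5$ and $\alpha>0$. From $n$ samples of each of two arbitrary distributions $\mu,\nu$ on $[0,1]^d$, one can compute in $O(n^{1+\alpha})$ time an estimate of $W(\mu,\nu)$ with expected error $O(n^{-q/d})$.*

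Thus error $\varepsilon$ takes $O(\varepsilon^{-d/q-\alpha})$ total time for any $\alpha>0$. The exponent $d/q$ is optimal, because it is already the exponent of the number of samples required. For $p=2$, the bounds of Chizat et al. (2020) give the exponent $\max\{2,d/2\}+\alpha$ in every dimension. For $d\ge3$, this improves on Jacobs & Phillips (2026) even for smooth densities.

**Theorem 1.3.** *For every constant $\alpha>0$, there is a deterministic algorithm that, given $\mu$, $\nu$ and $\varepsilon\in(0,1)$, computes a $(1+\varepsilon)$-approximate transport plan in $\tilde O((n\varepsilon^{-k/8})^{1+\alpha})$ time.*

The exponent of $1/\varepsilon$ drops from $(d-1)/2$ to $(d+1)/8$ for $p=1$, and it is $d/8$ for $p>1$. Both algorithms return plans whose entries are multiples of $1/M$. For Euclidean bipartite matching, the output is therefore a perfect matching.

**Overview of the Algorithm:** We maintain feasible dual weights. In each round, we build a small network whose path lengths approximate all $n^2$ slacks within a modest factor. We solve minimum-cost flow on it and add the resulting potentials to the weights. The duality gap decreases geometrically. The network is rebuilt in every round, so it only has to be precise for the pairs whose current slack is small.

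**Technical Challenge:** Moving a point by $\varepsilon$ can change its costs by about $\varepsilon$, so rounding cannot use fewer than $\varepsilon^{-d}$ locations. We instead exploit the nonnegativity of the slacks, in two ways. First, in a well-separated instance the points fall into about $h^{-k/2}$ classes, within which slacks agree up to a constant factor and an additive $h$. Second, at the precision $\delta$ used in one recursive step, only $O(\delta^{-k/2})$ *pairs* of classes have small slack. We derive this second bound from Plancherel's theorem. A recursion that splits these pairs into stars then yields the network.

**Sources of the Techniques:** Re-solving on reduced costs is the idea behind cost scaling (Gabow & Tarjan (1989)), and Zuzic (2023) boosts approximate duals for transshipment. Replacing bicliques by hubs is due to Feder & Motwani (1995), and Cabello et al. (2024) combine it with fast flows. Our classes are Macbeath regions. Their number and their hierarchical use follow Arya et al. (2017a;b), although we prove the version needed here. Refining one scale while coarsening another comes from butterfly algorithms (Candès et al. (2009)). The coordinates in Lemma 3.2 come from regularity theory (Ma et al. (2005)), and Lemma B.2 uses an analytic family of operators in the manner of Stein (1956).

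**Limitations:** The hidden constants grow rapidly with $d$ and $1/\alpha$, and the flow algorithm we call is not practical, so we report no experiments. We do not claim that the exponent $k/8$ is optimal, or that Theorem 1.1 is optimal for $\varepsilon<n^{-q/d}$.

## 2 PRELIMINARIES

We treat $A$ and $B$ as disjoint vertex sets even if some locations coincide. Weights $\varphi:A\to\mathbb R$ and $\psi:B\to\mathbb R$ are *feasible* if every *slack*
$$s(a,b)=c(a,b)-\varphi(a)-\psi(b)$$
is nonnegative. A *network* is a directed acyclic graph in which the points of $A$ are sources and the points of $B$ are sinks. It may have other vertices. We write $a\leadsto b$ if it has a path from $a$ to $b$. A network is an *$(h,\Gamma,\eta)$-cover* if, for all $(a,b)\in A\times B$,
$$s(a,b)\le h\quad\Longrightarrow\quad a\leadsto b\quad\Longrightarrow\quad s(a,b)\le\Gamma\,(h+\eta\,c(a,b)).$$
When $\eta=0$, we call it an *$(h,\Gamma)$-cover*.

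### 2.1 From Covers to Transport Plans

The following lemma, proved in Appendix A, reduces both theorems to the construction of covers.

**Lemma 2.1.** *Let $0<h_0\le1/2$, $\Gamma\ge1$ and $0\le\eta\le1/(2\Gamma)$. Suppose that, for all feasible weights and all $h\ge h_0$, an $(h,\Gamma,\eta)$-cover of depth $O(\log(1/h_0))$ can be built in time $T\ge n$. Then a plan of cost at most $W+14\Gamma^2(h_0+\eta W)$, with entries that are multiples of $1/M$, can be computed in $\Gamma\,T^{1+o(1)}\operatorname{polylog}(M/h_0)$ time.*

### 2.2 Covers for Nearly Separable Slacks

A *hub* for $U\times V$ is a new vertex with an arc from each point of $U$ and an arc to each point of $V$. The next lemma shows when one hub is enough.

**Lemma 2.2.** *Let $f,g$ be given functions with $|s(a,b)-f(a)-g(b)|\le e$ on $A'\times B'$. In linear time, one can find $U\subseteq A'$ and $V\subseteq B'$ such that $U\times V$ contains every pair of $A'\times B'$ with slack at most $h$, and $s\le2h+4e$ on $U\times V$.*

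*Proof.* Keep $a$ if $f(a)+\min g\le h+e$, and keep $b$ if $\min f+g(b)\le h+e$. Every pair of slack at most $h$ is kept. Feasibility gives $\min f+\min g\ge-e$, so a kept pair has $f(a)+g(b)\le2h+3e$. ∎

## 3 A SMALL COVER FOR WELL-SEPARATED POINT SETS

This section proves our main technical result.

**Proposition 3.1.** *For every $\gamma>0$, there is a constant $\rho\in(0,1/4]$ with the following property. Let $A$ and $B$ be sets of at most $n$ points, lying in two balls of radius $\rho$ whose centers are at distance 1. Given feasible weights and $h\in(0,1]$, one can build an $(h,O(h^{-\gamma}))$-cover of depth $O(\log(2/h))$ in time*
$$O\big((n+n^{2/3}h^{-k/6})\,h^{-\gamma}\big).$$

We first assume $p>1$, so that the points lie in $\mathbb R^k$, and return to $p=1$ at the end. Lemmas 3.2–3.5 are proved in Appendix B. The first says that the cost is nearly bilinear in suitable coordinates.

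**Lemma 3.2.** *There are constants $\Lambda\ge1$ and $\rho_0>0$, depending only on $k$ and $p$, such that the following holds for $\rho\le\rho_0$. For any $a_0\in A$ and $b_0\in B$, there are $\Lambda$-bi-Lipschitz maps $a\mapsto u\in\mathbb R^k$ and $b\mapsto v\in\mathbb R^k$, computable in constant time and sending $a_0$ and $b_0$ to $0$, with*
$$s(a,b)=s(a,b_0)+s(a_0,b)-s(a_0,b_0)-u\cdot v+G(u,v).\tag{2}$$
*Here $G$ is smooth on a product of balls containing all the images, and*
$$|G|\le\Lambda\|u\|^2\|v\|^2,\qquad\|\nabla_u^2G\|\le\Lambda\|v\|^2,\qquad\|\nabla_v^2G\|\le\Lambda\|u\|^2.$$

**Instances:** Let $C$ be a large constant depending only on $k$ and $p$. Let $\delta>0$ be a small constant, chosen last in terms of $\gamma$. Set
$$\theta=C\sqrt\delta<1,\quad R=C\delta^{-k/2}\log(1/\delta),\quad\rho=\min\Big\{\rho_0,\sqrt{\delta/(16\Lambda^5)}\Big\},\quad\tau_i=22\Lambda^2\rho^2\theta^{2i}.$$
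An *instance of level $i$* consists of nonempty sets $U\subseteq A$ and $V\subseteq B$, together with upper bounds $r_U,r_V$ on their diameters, such that
$$r_Ur_V=4\rho^2\theta^i\qquad\text{and}\qquad s\le\tau_i\text{ on }U\times V.$$
Every such instance satisfies
$$\tau_i\le6\Lambda^2r_Ur_V,\qquad\Lambda^5(r_Ur_V)^2\le\delta\tau_i.\tag{3}$$

By (2), Lemma 2.2 applies to $A\times B$ with $e=5\Lambda^2\rho^2$. If it keeps no pair, the network without arcs is a cover. If $h\ge\rho^2$, one hub is an $(h,O(1))$-cover. Otherwise the kept points form an instance of level 0 with $r_U=r_V=2\rho$, which we call the *root*. Let $J\ge1$ be the least integer with $2\tau_J\le h$. We use two operations on instances.

**Lemma 3.3 (Merging).** *Let $(U,V)$ have level $i<J$. In $O(J(|U|+|V|))$ time, one can partition each of $U$ and $V$ into at most $R^{J-i}$ parts so that*
$$s(a',b')+h\le16\,(s(a,b)+h)$$
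*whenever $a,a'$ share a part and $b,b'$ share a part.*

**Lemma 3.4 (Splitting).** *Let $(U,V)$ have level $i$. In $O(|U|+|V|)$ time, one can partition $U$ into classes of diameter at most $\theta r_U$, partition $V$ into classes of diameter at most $\theta r_V$, and build a bipartite graph on the classes such that:*

1. *if $s(a,b)\le\delta\tau_i$, then the classes of $a$ and $b$ are adjacent;*
2. *if the classes of $a$ and $b$ are adjacent, then $s(a,b)\le\tau_{i+1}$;*
3. *the graph has at most $R$ edges.*

**Building a Tree of Instances:** Let $H\le J$ be the least $i\ge0$ with $2\cdot16^{i+1}h>\delta\tau_i$. Instances of level $H$ are leaves. At any other instance, we apply Lemma 3.3, keep one *representative* of each part, and apply Lemma 3.4 to the representatives.

Put $\ell=\log_2R$. An edge of the resulting graph has *type* $(\ell_A,\ell_B)$, a pair of integers in $[0,\ell]$, if its $U$-class has degree in $[2^{\ell_A},2^{\ell_A+1})$ and its $V$-class has degree in $[2^{\ell_B},2^{\ell_B+1})$. For each type, we make one of two moves.

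- *Move A.* For each $U$-class with an edge of this type, create a child. It consists of that class and the union of the $V$-classes joined to it by edges of this type. Its diameter bounds are $\theta r_U$ and $r_V$.
- *Move B.* Do the same with the two sides exchanged.

Every child is an instance of the next level. Move A creates at most $R/2^{\ell_A}$ children. It places each point of $U$ in at most one of them, and each point of $V$ in fewer than $2^{\ell_B+1}$.

To choose the moves, we give each instance a *label* $(\lambda_A,\lambda_B,\lambda_N)$. The root has label $(\log_2n,\log_2n,J\ell)$. A child created by move A receives $(\lambda_A,\lambda_B+\ell_B,\lambda_N-\ell_A)$, and one created by move B receives $(\lambda_A+\ell_A,\lambda_B,\lambda_N-\ell_B)$. Let $t=(2\log_2n+J\ell)/3$.

**Lemma 3.5.** *There is a constant-time rule that chooses the move from the current label and the type, and guarantees that every label satisfies*
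$$\min\{\max\{\lambda_A,\lambda_B\},\ \lambda_N\}\le t+3\ell J^{2/3}.$$

**Constructing the Network:** Each instance has its own vertices for its points and for its representatives. The root uses the original points. On the $U$-side, arcs lead from each point to its representative, and from each representative to its copies in the children. On the $V$-side, the corresponding arcs point in the opposite direction. Each leaf receives a hub. The depth is $O(J)=O(\log(2/h))$.

**Efficiency:** Group the instances of level $i\ge1$ by the sequence of types on their path from the root. There are at most $(\ell+1)^{2i}$ groups, and all instances in a group have the same label. By induction on $i$, each group satisfies
$$\sum|U|\le2^{\lambda_A+i},\qquad\sum|V|\le2^{\lambda_B+i},\qquad\#\{\text{instances}\}\le2^{\lambda_N}/R^{J-i}.$$
Each instance has at most $R^{J-i+1}$ points per side, because its points are representatives of its parent. The total size of a group is therefore at most
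$$2\min\{2^{\max\{\lambda_A,\lambda_B\}+i},\ R\,2^{\lambda_N}\}.$$
An instance is processed in $O(J)$ time per point. Since $2^t=n^{2/3}R^{J/3}$, Lemma 3.5 bounds the total time by
$$O\Big(Jn+J^2\,\big(2(\ell+1)^2\big)^J\,R^{3J^{2/3}}\,n^{2/3}R^{J/3}\Big).$$

Now $\theta^{-2J}=O(1/h)$, and both $R\theta^k$ and $\ell$ are $O(\log(1/\delta))$ with constants independent of $\delta$. Hence the time is at most $O(n+n^{2/3}h^{-k/6})$ multiplied by $(C'\log(1/\delta))^{3J}2^{o(J)}$, where $C'$ does not depend on $\delta$. As $J=\log(1/h)/\log(1/(C^2\delta))+O(1)$, this factor is $O(h^{-\gamma})$ once $\delta$ is small enough.

**Quality of the Cover:** Suppose $s(a,b)\le h$. Then $(a,b)$ belongs to the root. Follow the pair down the tree, replacing its points by their representatives at each level. By Lemma 3.3, its slack after the replacement at level $i<H$ is at most $2\cdot16^{i+1}h\le\delta\tau_i$. By Lemma 3.4, the new pair lies on an edge, and hence in a child. It eventually reaches a hub, so $a\leadsto b$.

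Conversely, a path from $a$ to $b$ descends to one leaf, crosses its hub, and returns through the same instances. The pair at the leaf has slack at most $\tau_H=O(16^Hh)$. Applying Lemma 3.3 at each level gives
$$s(a,b)\le16^H(\tau_H+h)=O(256^Jh).$$
For small $\delta$, we have $256^J=O(h^{-\gamma})$. This proves Proposition 3.1 for $p>1$.

**The Case $p=1$:** We reduce to $p=2$ in dimension $d+1$. Take $\rho$ to be $1/15$ of the radius for that case. Since $|c(a,b)-1|\le2\rho$, Lemma 2.2 applies with $e=2\rho$, and one hub suffices if $h\ge\rho$.

Otherwise all kept pairs have $s\le10\rho$, so $\varphi(a)+\psi(b)\in[1-12\rho,1+2\rho]$. Add a constant to $\varphi$ and subtract it from $\psi$ so that $\varphi(a_0)=\psi(b_0)$ for one kept pair. The lifted points $\hat a=(a,\varphi(a))$ and $\hat b=(b,\psi(b))$ then lie in balls of radius $15\rho$ with centers at distance 1. Moreover,
$$\hat s(a,b):=\|\hat a-\hat b\|^2-2\varphi(a)^2-2\psi(b)^2=s(a,b)\,\big(\|a-b\|+\varphi(a)+\psi(b)\big).$$
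The last factor lies in $[1,3]$. Thus $\hat s$ is the slack of feasible weights for the squared distance, and a $(3h,\Gamma)$-cover for $\hat s$ is an $(h,3\Gamma)$-cover for $s$. ∎

## 4 ADDITIVE AND RELATIVE APPROXIMATION ALGORITHMS

Fix a small $\gamma\in(0,1/4)$ and parameters $0<h_0\le\eta\le1/2$. We build covers for an arbitrary input and then apply Lemma 2.1.

**Hierarchical Partitioning:** Consider the dyadic grids on $[0,1]^d$, down to the first level whose cells have side at most $h_0^{1/p}$. Two cells of side $2^{-j}$ are *far* if their centers are at distance at least $2^{-j}\sqrt d/\rho$. A *block* is an ordered pair of far cells whose parents are not far. A *close block* is an ordered pair of last-level cells that are not far. Each block or close block holds the points of $A$ in its first cell and the points of $B$ in its second, and we ignore it if either set is empty.

Every pair in $A\times B$ belongs to a block or a close block. A cell takes part in $O(1)$ of them, and they can be listed by sorting at each level. The centers of a block of level $j$ are at distance $L=\Theta(2^{-j})$. That level has $O(L^{-d})$ blocks, and their numbers of points $n_1,n_2,\ldots$ sum to $O(n)$.

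**Computing a Cover:** Let $h\ge h_0$. In a close block, or in a block with $L^p\le h$, all costs are $O(h)$. Lemma 2.2 then gives an $(h,O(1))$-cover with one hub.

For any other block, divide lengths by $L$ and weights by $L^p$. Apply Proposition 3.1 with threshold $\max\{h/L^p,\eta\}$. Since $c=\Theta(L^p)$ in the block, the result is an $(h,\Gamma,\eta)$-cover of it with $\Gamma=O(\eta^{-\gamma})$. The union of all these networks, sharing only the vertices $A\cup B$, is an $(h,\Gamma,\eta)$-cover of the input.

**Quality of Approximation:** Let $\eta$ be a sufficiently small constant multiple of $\varepsilon^{1/(1-2\gamma)}$. Then $\Gamma\eta\le1/2$ and $14\Gamma^2\eta\le\varepsilon/(1+d^{p/2})$. Lemma 2.1 returns a plan with
$$w(\sigma)-W\le\frac{\varepsilon}{1+d^{p/2}}\Big(\frac{h_0}{\eta}+W\Big).\tag{4}$$

**Proof of Theorem 1.1:** Take $h_0=\eta$. Since $W\le d^{p/2}$, the plan is $\varepsilon$-close by (4). By Hölder's inequality, the blocks of one level take time $O(\eta^{-\gamma})$ multiplied by
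$$\sum_i\Big(n_i+n_i^{2/3}(L^p/\eta)^{k/6}\Big)=O\Big(n+n^{2/3}\big(L^{-d}(L^p/\eta)^{k/2}\big)^{1/3}\Big).$$
Proposition 3.1 is used only for $\eta^{1/p}\le L\le\sqrt d$. The quantity $L^{-d}(L^p/\eta)^{k/2}$ is a power of $L$, so it is largest at an endpoint of this range. There it is $\eta^{-d/p}$ or $O(\eta^{-k/2})$. Both are $O(\eta^{-d/q})$, where for $p=1$ we use $(d+1)/2\le d$.

A cover therefore takes $(n+n^{2/3}\eta^{-d/(3q)})\eta^{-\gamma}\operatorname{polylog}(n/\eta)$ time. Lemma 2.1 gives the theorem when $\gamma$ is small in terms of $\alpha$. ∎

**Proof of Theorem 1.3:** The case $\mu=\nu$ is trivial. Otherwise, rescale the input to have diameter 1. At least $1/M$ units of mass must move a distance of at least $1/\Delta$, so $W\ge\Delta^{-p}/M$. With $h_0=\eta\Delta^{-p}/M$, the plan is $(1+\varepsilon)$-approximate by (4).

In a block with $n_i\le\eta^{-k/8}$ points, we examine all pairs and add a direct arc for each pair of slack at most $h$. This takes $O(n_i\eta^{-k/8})$ time. In a larger block, $n_i^{2/3}\eta^{-k/6}\le n_i\eta^{-k/8}$, so Proposition 3.1 takes $O(n_i\eta^{-k/8-\gamma})$ time. Summing over all blocks, a cover takes $n\eta^{-k/8-\gamma}\operatorname{polylog}(n/h_0)$ time. Lemma 2.1 again gives the theorem for small $\gamma$. ∎

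## REFERENCES

P. K. Agarwal, S. Raghvendra, P. Shirzadian, and K. Yao. Fast and accurate approximations of the optimal transport in semi-discrete and discrete settings. *SODA*, 2024.

Anonymous. A higher precision algorithm for computing the 1-Wasserstein distance. Manuscript under double-blind review, n.d.

S. Arya, G. D. da Fonseca, and D. M. Mount. On the combinatorial complexity of approximating polytopes. *Discrete Comput. Geom.*, 2017a.

S. Arya, G. D. da Fonseca, and D. M. Mount. Near-optimal ε-kernel construction and related problems. *SoCG*, 2017b.

G. Auricchio, F. Bassetti, S. Gualandi, and M. Veneroni. Computing Kantorovich–Wasserstein distances on d-dimensional histograms using (d+1)-partite graphs. *NeurIPS*, 2018.

S. Bhore and C. D. Tóth. Euclidean Steiner spanners: Light and sparse. *SIAM J. Discrete Math.*, 2022.

J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, and A. Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. *FOCS*, 2023.

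S. Cabello, S.-W. Cheng, O. Cheong, and C. Knauer. Geometric matching and bottleneck problems. *SoCG*, 2024.

P. B. Callahan and S. R. Kosaraju. A decomposition of multidimensional point sets with applications to k-nearest-neighbors and n-body potential fields. *J. ACM*, 1995.

E. Candès, L. Demanet, and L. Ying. A fast butterfly algorithm for the computation of Fourier integral operators. *Multiscale Model. Simul.*, 2009.

L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. *FOCS*, 2022.

L. Chizat, P. Roussillon, F. Léger, F.-X. Vialard, and G. Peyré. Faster Wasserstein distance estimation with the Sinkhorn divergence. *NeurIPS*, 2020.

M. Cuturi. Sinkhorn distances: Lightspeed computation of optimal transport. *NeurIPS*, 2013.

T. Feder and R. Motwani. Clique partitions, graph compression and speeding-up algorithms. *J. Comput. Syst. Sci.*, 1995.

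E. Fox and J. Lu. A deterministic near-linear time approximation scheme for geometric transportation. *FOCS*, 2023.

H. N. Gabow and R. E. Tarjan. Faster scaling algorithms for network problems. *SIAM J. Comput.*, 1989.

P. M. Jacobs and J. M. Phillips. Optimizing computational-statistical runtime for Wasserstein distance estimation. arXiv:2605.20122, 2026.

N. Lahn, D. Mulchandani, and S. Raghvendra. A graph theoretic additive approximation of optimal transport. *NeurIPS*, 2019.

H. Le and S. Solomon. Truly optimal Euclidean spanners. *FOCS*, 2019.

X.-N. Ma, N. S. Trudinger, and X.-J. Wang. Regularity of potential functions of the optimal transportation problem. *Arch. Ration. Mech. Anal.*, 2005.

M. Maggioni. Multiscale Metric Optimal Transport (MuMOT): Scalable computation with certified cost accuracy for intrinsically low-dimensional distributions. arXiv:2612.28994, 2026.

T. Manole and J. Niles-Weed. Sharp convergence rates for empirical optimal transport with smooth costs. *Ann. Appl. Probab.*, 2024. arXiv:2106.13181.

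Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

E. M. Stein. Interpolation of linear operators. *Trans. Amer. Math. Soc.*, 1956.

G. Zuzic. A simple boosting framework for transshipment. *ESA*, 2023.

## A MISSING DETAILS OF SECTION 2.1

We prove Lemma 2.1 using the theorem of van den Brand et al. (2023). On a graph with $m$ arcs, whose demands, capacities and costs are integers bounded by $N$ in absolute value, it finds an optimal integral flow deterministically in $m^{1+o(1)}\operatorname{polylog}N$ time.

A second call gives optimal potentials. Add to the residual graph a source with a zero-cost arc to every vertex, and send one unit from it to every vertex, with capacities too large to bind. All arcs that carry flow are tight for the shortest-path distances from the source. A graph search along these arcs recovers the distances, which are optimal potentials.

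Let $c_{\max}$ be the least multiple of $h_0$ that is at least $d^{p/2}$. We maintain feasible weights that are multiples of $h_0$ and have $s\le2c_{\max}$, starting from zero weights. Their *gap* is
$$g=W-\sum_a\mu_a\varphi(a)-\sum_b\nu_b\psi(b)\ge0.$$
For every plan $\sigma$, the total slack $s(\sigma)=\sum\sigma(a,b)s(a,b)$ equals $w(\sigma)-W+g$.

**One Round:** Build a cover for each threshold $h_j=2^jh_0$, up to the first that exceeds $2c_{\max}$, and take their union. In the $j$th cover, the arcs leaving $A$ cost $h_j/2$ if $j\ge1$, and zero if $j=0$. All other arcs cost zero. Let $\tilde s(a,b)$ be the shortest-path distance. The least $j$ with $s(a,b)\le h_j$ gives the first inequality below, and the cover containing a shortest path gives the second:
$$\tilde s\le s\le\Gamma(2\tilde s+h_0+\eta c).\tag{5}$$

Compute an uncapacitated minimum-cost flow from $\mu$ to $\nu$. The data are integral after scaling by $M$ and $1/h_0$. Decomposing the flow into paths, each with $O(\log(1/h_0))$ arcs, gives a plan $\sigma$ that is optimal for the cost $\tilde s$. Let $\tilde W$ be its value under that cost. The potentials give weights $\varphi',\psi'$ of dual value $\tilde W$ with $\varphi'(a)+\psi'(b)\le\tilde s(a,b)$. By (5), adding them to $\varphi,\psi$ preserves feasibility and decreases the gap by $\tilde W$.

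Finally, shift the weights in opposite directions so that $\max\psi=0$. Then $\varphi\le c_{\max}$. Replace $\varphi$ by $\max\{\varphi,0\}$ and $\psi$ by $\max\{\psi,-c_{\max}\}$. This preserves feasibility, does not increase the gap, and restores $s\le2c_{\max}$.

**Convergence:** Let $s$ and $g$ refer to the start of the round, and put $e=h_0+\eta W$. By (5), $\tilde W\le g\le s(\sigma)$. Also $w(\sigma)\le W+s(\sigma)$. Summing (5) against $\sigma$ and using $\Gamma\eta\le1/2$ gives
$$g\le s(\sigma)\le4\Gamma\tilde W+2\Gamma e.$$
The new gap is therefore at most $(1-\frac1{4\Gamma})g+e/2$. After $O(\Gamma\log(1/h_0))$ rounds, $g\le3\Gamma e$. The plan of the next round satisfies
$$w(\sigma)-W\le s(\sigma)\le4\Gamma g+2\Gamma e\le14\Gamma^2e.\qquad∎$$

## B MISSING DETAILS OF SECTION 3

In this appendix, the constants in running times may depend on $\delta$. All other implied constants depend only on $k$ and $p$, and $C$ is chosen large compared with them.

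We twice use a *greedy basis* of a finite set in $\mathbb R^D$, obtained by repeatedly choosing the point farthest from the span of the points already chosen. It is found in linear time. Every point of the set has coefficients at most $2^D$ in absolute value in this basis. Indeed, projecting onto the $j$th Gram–Schmidt direction shows that the coefficients satisfy $|x_j|\le1+\sum_{i>j}|x_i|$.

### B.1 Proof of Lemma 3.2

When $e=a-b$ is a unit vector, the mixed Hessian $(\partial_{a_i}\partial_{b_j}c)$ equals $-p(I+(p-2)ee^{\mathsf T})$. This is invertible for $p>1$. Let $N$ be the mixed Hessian at $(a_0,b_0)$, and set
$$u=\nabla_bc(a,b_0)-\nabla_bc(a_0,b_0),\qquad v=-N^{-1}\big(\nabla_ac(a_0,b)-\nabla_ac(a_0,b_0)\big).$$
By the inverse function theorem, for small $\rho_0$ these maps are bi-Lipschitz and have smooth inverses on a fixed ball about $0$ that contains their images. By compactness, the bounds on their derivatives are uniform in $a_0,b_0$.

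Define $G=c(a,b)-c(a,b_0)-c(a_0,b)+c(a_0,b_0)+u\cdot v$. The weights cancel in this alternating sum, so (2) holds. Since $du=N^{\mathsf T}da$ at $a_0$ and $dv=-db$ at $b_0$, the function $G$ and its first derivatives vanish on $\{u=0\}$ and on $\{v=0\}$. In particular, $\nabla_u^2G$ and $\nabla_v\nabla_u^2G$ vanish on $\{v=0\}$. Taylor's theorem in $v$ gives $\|\nabla_u^2G\|=O(\|v\|^2)$, and Taylor's theorem in $u$ then bounds $G$. The bound on $\nabla_v^2G$ is symmetric. ∎

### B.2 Classes and Pairs of Classes

Write points of $\mathbb R^{k+1}$ as $z=(u,\xi)$, and let $\pi z=u$.

**Lemma B.1.** *Let $P\subset\mathbb R^{k+1}$ be a finite set of points of norm $O(1)$. In $O(|P|)$ time, one can compute a convex polytope $K\supseteq P$ lying within distance $O(\delta)$ of $\operatorname{conv}P$, and a partition of $P$ into classes $P_i$ with centers $z_i\in P_i$. There are disjoint ellipsoids $E_i\subset K$ such that:*

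1. *every affine $f$ that is nonnegative on $K$ satisfies $|f(z)-f(z_i)|\le f(z_i)/2$ for all $z\in P_i\cup E_i$;*
2. *each set $\pi P_i$ has diameter at most $2\sqrt\delta$;*
3. *there are $O(\delta^{-k/2}\log(1/\delta))$ classes, and $\sum_i1/\operatorname{vol}(E_i)=O(\delta^{-k-1})$.*

*Proof.* In a grid of side $\delta$, take the cubes that contain points of $P$, together with all cubes touching them. Let $K$ be their convex hull. It has a constant number of facets, and every point of $P$ is at distance at least $\delta$ from $\partial K$.

Repeatedly choose an unassigned point $z_i$ as a center, and assign to it every unassigned $z$ with
$$z_i\pm2(z-z_i)\in K\qquad\text{and}\qquad\|\pi(z-z_i)\|\le\sqrt\delta.\tag{6}$$
This gives (2), and it gives (1) for every $z$ satisfying (6). The running time follows from the bound on the number of classes, which we prove next.

We use the following facts from Nesterov & Nemirovskii (1994, Chapter 2). The interior of $K$ has a self-concordant barrier $F_0$ with $\nabla F_0(z)\cdot(z'-z)\le O(k)$ for all $z'\in K$. In particular, $\|\nabla F_0(z)\|=O(1/\operatorname{dist}(z,\partial K))$. The function $F(z)=F_0(z)+\|\pi z\|^2/(2\delta)$ is also self-concordant. Write $\|y\|_z^2=y^{\mathsf T}\nabla^2F(z)y$. If $r=\|z'-z\|_z<1$, then $z'\in K$ and
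$$(1-r)\|y\|_z\le\|y\|_{z'}\le\|y\|_z/(1-r)\qquad\text{for all }y.\tag{7}$$

Consequently, $\|z-z_i\|_{z_i}<1/2$ implies (6). Thus $\|z_j-z_i\|_{z_i}\ge1/2$ for $j>i$. Let $E_i=\{z:\|z-z_i\|_{z_i}\le1/10\}$, whose points satisfy (6). If $E_i$ and $E_j$ met, then (7) would give $\|z_j-z_i\|_{z_i}\le0.1+0.1/0.81<1/2$. So the ellipsoids are disjoint.

The images $\nabla F(E_i)$ are disjoint too, because $F$ is strictly convex. Since $\operatorname{vol}(E_i)=\Theta((\det\nabla^2F(z_i))^{-1/2})$, inequality (7) gives
$$\operatorname{vol}(\nabla F(E_i))=\int_{E_i}\det\nabla^2F=\Omega(1/\operatorname{vol}(E_i)).$$

Consider the centers whose distance to $\partial K$ lies in $[\beta,2\beta)$, where $\beta=2^j\delta$. Apply (1) to the distances from the facet hyperplanes. It shows that the points of their ellipsoids are at distance between $\beta/2$ and $3\beta$ from $\partial K$. This shell has volume $O(\beta)$. Its image under $\nabla F$ lies in a box with $k$ sides of length $O(1/\delta)$ and one of length $O(1/\beta)$. For these centers, therefore,
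$$\sum\operatorname{vol}(E_i)=O(\beta),\qquad\sum1/\operatorname{vol}(E_i)=O(\delta^{-k}/\beta).$$
By Cauchy–Schwarz, there are $O(\delta^{-k/2})$ of them. Summing over the $O(\log(1/\delta))$ values of $\beta$ proves (3). ∎

The next inequality lets us count pairs of classes.

**Lemma B.2.** *Let $K,K'\subset\mathbb R^{k+1}$ be convex polytopes such that $S((u,\xi),(v,\xi'))=\xi+\xi'-u\cdot v$ is nonnegative on $K\times K'$. For all nonnegative $f\in L^2(K)$ and $g\in L^2(K')$,*
$$\iint e^{-S(z,z')/\delta}f(z)g(z')\,dz\,dz'\le\frac\delta2\,(2\pi\delta)^{k/2}\,\|f\|_2\|g\|_2,$$
*where $\pi$ in the constant is the usual number.*

*Proof.* Let $m(u)=\min\{\xi:(u,\xi)\in K\}$, and define $m'(v)$ from $K'$ in the same way. Then $S_0(u,v)=m(u)+m'(v)-u\cdot v$ is nonnegative on the projections. Put
$$\tilde f(u)=\int f(u,\xi)\,e^{-(\xi-m(u))/\delta}\,d\xi,$$
and define $\tilde g$ similarly. By Cauchy–Schwarz, $\|\tilde f\|_2^2\le\frac\delta2\|f\|_2^2$, and likewise for $\tilde g$. The integral in the statement equals $I(1/\delta)$, where
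$$I(\zeta)=\iint e^{-\zeta S_0(u,v)}\tilde f(u)\tilde g(v)\,du\,dv.$$

The function $I$ is entire. Because $S_0\ge0$, it is bounded on the half-plane $\operatorname{Re}\zeta\ge0$. For $\zeta=i\omega$ with $\omega\ne0$ real, the factors $e^{-i\omega m(u)}$ and $e^{-i\omega m'(v)}$ have modulus one, and the remaining kernel is $e^{i\omega u\cdot v}$. Plancherel's theorem gives
$$|\zeta^{k/2}I(\zeta)|\le(2\pi)^{k/2}\|\tilde f\|_2\|\tilde g\|_2\qquad\text{when }\operatorname{Re}\zeta=0.$$
The function $\zeta^{k/2}I(\zeta)$ is holomorphic in the open half-plane, continuous on its closure, and of polynomial growth. By the Phragmén–Lindelöf principle, the same bound holds throughout the half-plane. Set $\zeta=1/\delta$. ∎

### B.3 Proof of Lemma 3.3

We first prove a claim about affine functions.

*Claim.* For $j\ge1$, any finite $P\subset\mathbb R^{k+1}$ can be partitioned in $O(j|P|)$ time into at most $R^j$ parts with the following property. If $f$ is affine and $0\le f\le m$ on $P$, then on each part either $\max f\le4\min f$ or $\max f\le\theta^{2j}m$.

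For $j=1$, move one point of $P$ to the origin and use the coordinates of a greedy basis, padded with zeros. The points now have norm $O(1)$. The function $f$ extends to these coordinates with a gradient of norm $O(m)$, because its nonzero partial derivatives are differences of its values on $P$.

Apply Lemma B.1. For some constant $C_1$, the function $f+C_1\delta m$ is nonnegative on $K$. On each class, therefore, $\max f\le3\min f+2C_1\delta m$. If $\min f\ge2C_1\delta m$, the first alternative holds. Otherwise $\max f\le8C_1\delta m\le\theta^2m$. For larger $j$, recurse on each class. The first alternative passes to subsets, and the second multiplies the bound $m$ by $\theta^2$. This proves the claim.

Now choose $a_0\in U$ and $b_0\in V$, and use the coordinates of Lemma 3.2. Put $\kappa=\Lambda^3r_V^2$, which bounds $\|\nabla_u^2G(\cdot,v)\|$ for every $b\in V$. Lift each $a\in U$ to
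$$\big(u,\ s(a,b_0)+\kappa\|u\|^2/2\big)\in\mathbb R^{k+1},$$
and apply the claim with $j=J-i$.

Fix $b\in V$ and $a_1\in U$, with coordinates $v$ and $u_1$. Let $f(a)$ be the right side of (2) with $G(u,v)$ replaced by
$$G(u_1,v)+\nabla_uG(u_1,v)\cdot(u-u_1)+\kappa\|u-u_1\|^2/2.$$
Then $f$ is an affine function of the lifted point, and $f(a_1)=s(a_1,b)$. By Taylor's theorem and (3), every $a\in U$ satisfies
$$0\le s(a,b)\le f(a)\le s(a,b)+\Lambda^5(r_Ur_V)^2\le2\tau_i.$$
If $a$ and $a_1$ share a part, the claim gives $s(a,b)\le4s(a_1,b)+2\tau_J$. Since $2\tau_J\le h$, we get $s(a,b)+h\le4(s(a_1,b)+h)$. Partition $V$ symmetrically and combine the two inequalities. ∎

### B.4 Proof of Lemma 3.4

Write $\tau=\tau_i$. Choose $a_0\in U$ and $b_0\in V$, and use the coordinates of Lemma 3.2. By (3), $|G|\le\delta\tau$ on $U\times V$. Then (2) gives $|u\cdot v|\le3\tau$.

**Normalization:** Consider the vectors $u$ of the points of $U$, together with the $k$ coordinate vectors of length $\tau/r_V$. By (3), all of them have norm $O(r_U)$. Let the columns of a matrix $T$ be a greedy basis of this set. Then $\|T\|=O(r_U)$. The added coordinate vectors have bounded coefficients in this basis, so $\|T^{-1}\|=O(r_V/\tau)$.

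Put $\bar u=T^{-1}u$ and $\bar v=T^{\mathsf T}v/\tau$. We have $\|\bar u\|=O(1)$. Every column of $T$ has inner product $O(\tau)$ with $v$, so also $\|\bar v\|=O(1)$. Lift the points to
$$\hat a=\Big(\bar u,\ \frac{s(a,b_0)}\tau\Big),\qquad\hat b=\Big(\bar v,\ \frac{s(a_0,b)-s(a_0,b_0)}\tau\Big),$$
and apply Lemma B.1 to each side. Denote the polytopes, centers and ellipsoids by $K,z_i,E_i$ and $K',z'_j,E'_j$.

Each class has diameter at most $2\sqrt\delta$ in the coordinate $\bar u$ or $\bar v$. By the bounds on $T$ and $T^{-1}$, its original diameter is $O(\sqrt\delta\,r_U)\le\theta r_U$ or $O(\sqrt\delta\,r_V)\le\theta r_V$, respectively.

**The Graph:** By (2), the function $\xi+\xi'-\bar u\cdot\bar v$ differs from $s/\tau$ by at most $\delta$ on lifted pairs. It is affine in each argument, so it is at least $-\delta$ on the product of the two convex hulls. Hence, for some constant $C_2\ge1$,
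$$S=\xi+\xi'-\bar u\cdot\bar v+C_2\delta$$
is nonnegative on $K\times K'$. On lifted pairs, $s/\tau\le S\le s/\tau+2C_2\delta$.

Join classes $i$ and $j$ when $S(z_i,z'_j)\le12C_2\delta$. Applying Lemma B.1(1) once in each argument gives
$$\tfrac14S(z_i,z'_j)\le S(z,z')\le\tfrac94S(z_i,z'_j)\tag{8}$$
for all $z$ in class $i$ or in $E_i$, and all $z'$ in class $j$ or in $E'_j$. A pair with $s\le\delta\tau$ has $S\le3C_2\delta$, so its classes are adjacent. A pair in adjacent classes has $s\le27C_2\delta\tau\le\theta^2\tau=\tau_{i+1}$.

**Counting the Edges:** Let
$$f=\sum_i\frac{\mathbf 1_{E_i}}{\operatorname{vol}(E_i)},\qquad g=\sum_j\frac{\mathbf 1_{E'_j}}{\operatorname{vol}(E'_j)}.$$
By disjointness and Lemma B.1(3), both $\|f\|_2^2$ and $\|g\|_2^2$ are $O(\delta^{-k-1})$. By (8), each edge contributes at least $e^{-27C_2}$ to $\iint e^{-S/\delta}fg$. Lemma B.2 applies after translating $K'$ by $C_2\delta$ in its last coordinate. The number of edges is therefore
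$$O\big(\delta^{1+k/2}\cdot\delta^{-k-1}\big)=O(\delta^{-k/2})\le R.\qquad∎$$

### B.5 Proof of Lemma 3.5

Put $X=t-\lambda_A$, $Y=t-\lambda_B$, $Z=\lambda_N-t$, and $\omega=\ell J^{1/3}$. None of $X,Y,Z$ increases along a path of the tree. At the root, $X=Y\le J\ell$ and $Z=2X$. If $X<\omega$ there, then $Z\le2\omega$ throughout, and any rule works.

Otherwise, use the following rule as long as $\min\{X,Y\}\ge\omega$: choose move A if $\ell_A\sqrt Y\ge\ell_B\sqrt X$, and move B if not. Afterwards, always choose move A. During the first phase $\max\{\lambda_A,\lambda_B\}\le t$, as required. Since $\omega\ge\ell$, both $X$ and $Y$ are still nonnegative when that phase ends.

Consider a move A in the first phase. Using $\sqrt{1-x}\ge1-x/2-x^2/2$ for $x\in[0,1]$, we get
$$2\sqrt{X(Y-\ell_B)}\ \ge\ 2\sqrt{XY}-\ell_B\sqrt{X/Y}\,\Big(1+\frac{\ell_B}Y\Big)\ \ge\ 2\sqrt{XY}-\ell_A-\frac{\ell^2}\omega.$$
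The move decreases $Z$ by $\ell_A$, so $Z-2\sqrt{XY}$ increases by at most $\ell^2/\omega$. The same holds for move B by symmetry. This quantity is zero at the root, and a path has at most $J$ moves. When the first phase ends, $XY\le J\ell\omega$, and therefore
$$Z\le2\sqrt{J\ell\omega}+J\ell^2/\omega=3\ell J^{2/3}.$$
Since $Z$ never increases, the bound persists for the rest of the path. ∎
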